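# Mutual Information of Neural Network Initialisations: a Square-Root Law over All Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the mutual information between the input and the hidden layers of a noisy random network have suggested that the edge of chaos is the initialisation which propagates the most information. Here the mutual information itself is maximised, over the variances of the weights and biases and over all activation functions of polynomial growth. The input, weights, biases and noise are independent Gaussians, the common width tends to infinity at fixed depth $L$, and the variance of each pre-activation is at most $S$ times that of the noise. The maximum is shown to be $\log_+(\sqrt S/L)+O(1)$ nats per neuron, and to vanish when $L/\sqrt S\to\infty$. As $S\to\infty$, a fixed rate $R$ can therefore be carried to a depth of order $\sqrt S$ and no further. If every layer is in the ordered phase or on the edge of chaos, the greatest such depth is only $(1+o(1))\log^2S/(4R)$. For $\tanh$ with no bias and fixed input and noise variances, any weight standard deviation maximising the mutual information grows at least linearly with the depth.

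**Keywords** Neural Network Initialisation, Mutual Information, Edge of Chaos, Activation Functions

## 1 Introduction

A feed-forward network at initialisation is a random function, and a natural way to compare initialisations is by how much of the input survives in the deep layers. Following [5, 16, 18], noise is added before each activation:

$$\mathbf h^{(1)}=\mathbf W^{(1)}\mathbf x+\mathbf b^{(1)}+\mathbf n^{(1)},\qquad \mathbf h^{(\ell+1)}=\mathbf W^{(\ell+1)}\phi_\ell(\mathbf h^{(\ell)})+\mathbf b^{(\ell+1)}+\mathbf n^{(\ell+1)}. \tag{1}$$

All layers have width $n$. The entries of $\mathbf x$, $\mathbf W^{(\ell)}$, $\mathbf b^{(\ell)}$ and $\mathbf n^{(\ell)}$ are independent centred Gaussians with variances $\sigma_x^2>0$, $\sigma_{w,\ell}^2/n>0$, $\sigma_{b,\ell}^2\ge0$ and $\sigma_n^2>0$. The activations $\phi_\ell$ are Borel functions of polynomial growth. An *initialisation* is a choice of these variances and activations, independent of $n$.

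With $G$ a standard Gaussian, the limiting variances of the pre-activations are

$$q^{(1)}=\sigma_{w,1}^2\sigma_x^2+\sigma_{b,1}^2+\sigma_n^2,\qquad q^{(\ell+1)}=\sigma_{w,\ell+1}^2\,\mathbb E\,\phi_\ell\big(\sqrt{q^{(\ell)}}G\big)^2+\sigma_{b,\ell+1}^2+\sigma_n^2 .$$

The geometric theory of [14, 15] classifies initialisations by

$$\chi_\ell=\sigma_{w,\ell+1}^2\,\mathbb E\,\phi_\ell'\big(\sqrt{q^{(\ell)}}G\big)^2. \tag{2}$$

Nearby inputs approach each other in the ordered phase $\chi_\ell<1$ and separate in the chaotic phase $\chi_\ell>1$. The boundary, known as the edge of chaos, is recommended for training.

The work in [1, 16, 18] examined this choice in terms of information. Writing $\mathcal W$ for the weights and biases, the quantity of interest is

$$\mathcal I_L=\lim_{n\to\infty}\frac1n I\big(\mathbf x;\mathbf h^{(L)}\mid\mathcal W\big). \tag{3}$$

A Gaussian lower bound on the mutual information was introduced in [16], and its approximation was refined by random matrix methods in [18]. For $\tanh$ without bias, the maximiser of the approximate bound approaches $\sigma_w=1$ with depth. This suggested that the edge of chaos maximises the propagation of information. A lower bound cannot settle that question, which requires an upper bound valid for every competing initialisation.

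For a given network, the entropies of the layers were expressed by a replica formula in [4], with a proof for two layers. The formula was proved at any fixed depth, for smooth bounded models, in [3]. These results evaluate one network at a time and do not identify the best one. Upper bounds from data processing inequalities appear in [12, 20].

The model (1) is also a layered relay network whose relays have no memory. For linear relays, the loss of spatial degrees of freedom with depth is discussed in [19]. For relays that code over long blocks, quantising and randomly remapping the signal is nearly optimal [2], and [10] showed that the quantisation should become coarser with depth. The activation constructed below adapts these last two ideas to a single scalar function.

Here the optimisation is carried out over all initialisations. Since the noise can be made negligible by rescaling the signal, initialisations are compared at equal signal-to-noise ratio:

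$$\mathcal C(L,S)=\sup\big\{\mathcal I_L:\ q^{(\ell)}\le S\sigma_n^2\ \text{ for }1\le\ell\le L\big\}. \tag{4}$$

### 1.1 Outline and main contributions

Section 2 expresses $\mathcal I_L$ as the difference between the costs of two shortest paths; see Proposition 1, which is deduced from [3]. Section 3.1 contains the main result, Theorem 3.1, which determines $\mathcal C(L,S)$ up to a universal additive constant. The upper bound holds for all activations in (1), including discontinuous and layer-dependent ones. The lower bound uses one bounded odd activation and no bias.

Section 3.2 shows in Theorem 3.2 that imposing $\chi_\ell\le1$ at every layer reduces the attainable depth from order $\sqrt S$ to order $\log^2S$, and finds the leading constant. Section 3.3 returns to the $\tanh$ network of [18], for which Theorem 3.3 shows that any optimal $\sigma_w$ diverges with depth.

Logarithms are natural, $\log_+=\max(\log,0)$, and $H$ denotes discrete or differential entropy. The letter $C$ denotes a constant that may change between lines and is universal unless stated otherwise.

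## 2 Variational Representation of the Mutual Information

After dividing the hidden layers by $\sigma_n$, the noise has unit variance and the weights can be taken to have variance $1/n$. The input variance, activations and layer variances become

$$P=\frac{\sigma_{w,1}^2\sigma_x^2}{\sigma_n^2},\qquad f_\ell(u)=\frac{\sigma_{w,\ell+1}}{\sigma_n}\phi_\ell(\sigma_nu),\qquad q_\ell=\frac{q^{(\ell)}}{\sigma_n^2}.$$

The input is treated as layer $0$, with $f_0(u)=u$ and $q_0=P$.

Consider one neuron with activation $f$ and variance $q$. For $0\le d\le q$ and $r\ge0$, let

$$h=V+\sqrt d\,\xi,\qquad X=f(h),\qquad Y=\sqrt r\,X+Z,$$

where $V\sim\mathcal N(0,q-d)$ and $\xi,Z\sim\mathcal N(0,1)$ are independent. Thus $d$ is the uncertainty on the pre-activation of an observer who knows $V$. Let $X'=f(V+\sqrt d\,\xi')$, with $\xi'$ an independent copy of $\xi$. Define

$$i(d,r)=I(X;Y\mid V),\qquad K(d,r)=\mathbb E\big[1-e^{-r(X-X')^2/4}\big],\qquad c(d,D)=\sup_{r\ge0}\Big\{i(d,r)-\frac{rD}2\Big\}. \tag{5}$$

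For $d>q$ these are given their values at $d=q$. The quantity $c(d,D)$ acts as the cost of leaving an uncertainty $D\ge0$ on the output of the neuron. It is nonnegative, nondecreasing in $d$ and nonincreasing in $D$.

**Lemma 2.1.** *For every $f$ and $q$ the following hold.*

1. *The function $i$ is nondecreasing and concave in each variable, with $i(0,r)=i(d,0)=0$. For $0<d<q$,*
$$2d\,\partial_di(d,r)=\mathbb E\big[\mathbb E[\xi\mid V,Y]^2\big]\le1 .$$
2. *For $\mu\ge1$, $c(\mu d,\mu D)\le\mu\,c(d,D)$ and $c(\mu d,D)\le c(d,D)+\frac12\log\mu$.*
3. *If $D\ge\mathbb E\operatorname{Var}(X\mid V)$ then $c(d,D)=0$. If $D>0$ then $c(d,D)\le i(d,1/D)$. For $v\ge0$,*
$$\sqrt{c(d,e^{-2v}D)}\le\sqrt{c(d,D)}+v .$$
4. *$K(d,r)\le i(d,r)$.*
5. *If $f(u)=u$ and $0<d\le q$, then $c(d,D)=g\big(\frac12\log_+(d/D)\big)$, where $g(v)=v-\frac12(1-e^{-2v})$.*

*Proof.* See Section C.1. □

Let $i_\ell$ and $c_\ell$ denote (5) for $(f_\ell,q_\ell)$. A *path* from $d$ at layer $\ell$ is a sequence $d_\ell=d$, $d_{\ell+1},\dots,d_L\ge1$. The least cost of such a path is

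$$A_\ell(d)=\min\Big\{\sum_{k=\ell}^{L-1}c_k(d_k,d_{k+1}-1)+\frac12\log d_L\Big\}. \tag{6}$$

The shift by one accounts for the noise added at the next layer.

A step to $d_{k+1}\ge q_{k+1}$ has zero cost, since $q_{k+1}-1\ge\mathbb Ef_k(\sqrt{q_k}G)^2$. Paths may therefore be restricted to $d_k\le q_k$ for $k>\ell$, and the minimum is attained by lower semicontinuity. The function $A_\ell$ is nondecreasing, and Lemma 2.1(2) gives

$$A_\ell(\mu d)\le A_\ell(d)+\tfrac12\log\mu,\qquad\mu\ge1. \tag{7}$$

**Proposition 1.** *For every initialisation the limit (3) exists, and*

$$\mathcal I_L=A_0(P)-A_1(1). \tag{8}$$

The two terms are the entropies per neuron of $\mathbf h^{(L)}$ given $\mathcal W$ and given $(\mathbf x,\mathcal W)$, each less the entropy of the noise. The proof is in Sections C.2 and C.3.

## 3 Maximisation of the Mutual Information

### 3.1 Arbitrary activation functions

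**Theorem 3.1.** *There is a universal constant $C$ such that, for all $L\ge1$ and $S\ge2$,*

$$\log\frac{\sqrt S}{L}-26\ \le\ \mathcal C(L,S)\ \le\ \log_+\frac{\sqrt S}{L}+C\min\Big\{1,\frac{\sqrt S}{L}\Big\}^{1/10}. \tag{9}$$

*The lower bound holds with $\sigma_x=1$, no bias, $\sigma_w=\sigma_n\sqrt{S-1}$ in every layer, and the activation*

$$\phi(u)=\Big\langle\sqrt2\,\Big[\frac{u}{L\sigma_n}\Big]\Big\rangle, \tag{10}$$

*where $[y]$ is the integer nearest to $y$, with ties rounded towards zero, and $\langle y\rangle=y-[y]$.*

The proof is in Appendix A. Since $\mathcal C\ge0$, the theorem gives $\mathcal C(L,S)=\log_+(\sqrt S/L)+O(1)$ uniformly in $L$ and $S$. Up to this bounded error, each doubling of the depth costs one bit per neuron until the depth reaches $\sqrt S$.

The activation (10) is a staircase whose levels have been scrambled. Its steps are $L$ times wider than the noise, so the noise adds entropy of order $1/L$ per neuron at each layer. About $\sqrt S/L$ levels are available, and the scrambling prevents neighbouring levels from merging.

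The upper bound has to exclude every other use of the nonlinearity. Its main ingredient, Lemma A.1, concerns an arbitrary activation with cost $\varepsilon$ at some length scale. It shows that the cost remains bounded at scales up to $1/\varepsilon$ times larger. Concavity alone reaches only a factor $1/\sqrt\varepsilon$, which would give the depth $S$ in place of $\sqrt S$.

### 3.2 The ordered phase and the edge of chaos

Let $\mathcal C_{\rm edge}(L,S)$ be the supremum (4) restricted to locally absolutely continuous activations with $\chi_\ell\le1$ for all $1\le\ell<L$. This class contains every network started at its variance fixed point in the ordered phase or on the edge of chaos. It also contains $\tanh$ with $\sigma_w\le1$ and any bias, subject to the constraint in (4).

**Theorem 3.2.** *For $L\ge2$ and $S\ge2$,*

$$\mathcal C_{\rm edge}(L,S)\le\frac{\log^2S}{4(L-L^{3/4})}+CL^{-1/40}. \tag{11}$$

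*For $S>2L$, the linear network with $\sigma_w=1$ and no bias gives*

$$\mathcal C_{\rm edge}(L,S)\ge L\,g\Big(\frac1{2L}\log\frac{S-L}{L}\Big). \tag{12}$$

*In particular, if $S\to\infty$ and $L/\log^2S\to t\in(0,\infty)$, then $\mathcal C_{\rm edge}(L,S)\to1/(4t)$.*

The proof is in Section B.1. Let $L_*(R,S)$ and $L_{\rm edge}(R,S)$ be the largest depths at which $\mathcal C$ and $\mathcal C_{\rm edge}$, respectively, are at least $R$.

**Corollary 3.2.1.** *For each fixed $R>0$, as $S\to\infty$,*

$$L_*(R,S)=\Theta(\sqrt S),\qquad L_{\rm edge}(R,S)=(1+o(1))\frac{\log^2S}{4R}.$$

*Proof.* Both suprema are nonincreasing in $L$ by the data processing inequality. The claims then follow from (9) and from the last statement of Theorem 3.2. □

### 3.3 The hyperbolic tangent

Consider the setting of [18], with $\phi_\ell=\tanh$, no bias, and the same $\sigma_w$ in every layer. Fix $\sigma_x$ and $\sigma_n$, and write $\mathcal I_L(\sigma_w)$ for (3).

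**Theorem 3.3.** *There are constants $\kappa,C>0$ and $\sigma_0>1$, depending only on $\sigma_x$ and $\sigma_n$, such that*

$$\mathcal I_L(\sigma_w)\le C\Big(\frac{1+\sigma_w}{L}\Big)^{1/10}\quad\text{for all }\sigma_w>0\text{ and }L\ge1, \tag{13}$$

$$\mathcal I_L(\sigma_w)\ge\kappa\quad\text{if }\sigma_w\ge\sigma_0\text{ and }L\le\frac{\kappa\,\sigma_w}{\log^2\sigma_w}. \tag{14}$$

*Consequently $\sup_{\sigma_w}\mathcal I_L(\sigma_w)\ge\kappa$ at every depth. Any $\sigma_w$ with $\mathcal I_L(\sigma_w)\ge\kappa$, and in particular any maximiser, satisfies $1+\sigma_w\ge(\kappa/C)^{10}L$.*

The proof is in Section B.2. The convergence of the maximiser to $\sigma_w=1$ reported in [16, 18] is thus a feature of the approximate lower bound which the mutual information does not share. In this comparison a larger $\sigma_w$ also raises the signal-to-noise ratio, whereas Corollary 3.2.1 compares initialisations at equal ratio.

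## 4 Final Considerations

This work determined, up to an additive constant, the largest mutual information per neuron in an infinitely wide noisy network with i.i.d. Gaussian weights. Section 3.1 showed that a fixed rate survives to a depth of order $\sqrt S$. Sections 3.2 and 3.3 showed that the edge of chaos is far from this optimum. Its advantage for training therefore cannot be explained by maximal propagation of Shannon information.

The upper bound also gives an information-theoretical counterpart to the separation between Gaussian and orthogonal weights found for Jacobian spectra in [11]. A linear network with orthogonal weights and $P=S-L$ carries exactly $\frac12\log(S/L)$ nats per neuron, and so reaches a depth of order $S$. By Theorem 3.1, no activation function allows Gaussian weights to match it.

Several questions remain. The width tends to infinity before the depth, so no estimate at finite width is obtained. The bounded term in (9) is not identified, and the exponent $1/10$ is not claimed to be sharp. Finally, nothing is asserted about whether the information preserved by (10) can be recovered efficiently.

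## A Proof of Theorem 3.1

Section A.1 compares the costs of a single neuron at two scales. Section A.2 uses this comparison to merge the two paths in (8), which proves the upper bound. Section A.3 analyses the activation (10).

### A.1 Change of scale

**Lemma A.1.** *For any $f$ and $q$, let $d>0$, $D\ge0$ and $\lambda\ge1$ satisfy $\zeta:=\lambda\,c(d,D)\le1$. Then*

$$c(\lambda^2d,\lambda^2D)\le C\zeta^{1/4}.$$

*Proof.* Put $\varepsilon=c(d,D)$. The case $\varepsilon=0$ follows from Lemma 2.1(2), and the case $d\ge q$ from monotonicity in $D$. If $d<q<\lambda^2d$, then $c(\lambda^2d,\lambda^2D)\le c(q,qD/d)$, so $\lambda$ may be reduced to $\sqrt{q/d}$. Hence assume $\varepsilon>0$ and $\lambda^2d\le q$.

The only property of $\varepsilon$ used below, besides $\lambda\varepsilon\le1$, is

$$i(d,r)\le\varepsilon+rD/2\qquad(r\ge0). \tag{15}$$

This persists when $D$ is increased, and $c(\cdot,0)=\sup_{D>0}c(\cdot,D)$. It may therefore be assumed that $D>0$.

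Fix $t\in[d,\lambda^2d]$ and put $\zeta_t=\varepsilon\sqrt{t/d}\le1$. In the first two steps the variables of Section 2 are taken with uncertainty $t$.

*Step 1: pairs at the larger scale.* The subdivision of a Gaussian rotation used here is the device of [8]. The pre-activations defining $X$ and $X'$ have correlation $\cos\theta(t)$, where $\theta(t)=2\arcsin\sqrt{t/(2q)}$. Let $k=\lceil\theta(t)/\theta(d)\rceil$. Since $y\le\arcsin y\le y(1+y^2)$ on $[0,1/\sqrt2]$,

$$k\le\sqrt{t/d}\,\big(1+t/q+\sqrt{d/t}\big)\le3\sqrt{t/d}. \tag{16}$$

For independent standard Gaussians $G,G'$ and $0\le j\le k$, set

$$h_j=\sqrt q\,\big(G\cos(j\theta(t)/k)+G'\sin(j\theta(t)/k)\big).$$

Then $(f(h_0),f(h_k))$ has the law of $(X,X')$. Each consecutive pair corresponds to the same uncertainty $\tilde d\le d$.

Apply the Cauchy–Schwarz inequality to $f(h_k)-f(h_0)$, and use the subadditivity of $y\mapsto1-e^{-y}$. Together with Lemma 2.1(4) and (15), this gives, for all $\rho\ge0$,

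$$K(t,\rho)\le k\,K(\tilde d,k\rho)\le k\,i(d,k\rho)\le\alpha+\rho\,k^2D/2,\qquad\alpha:=k\varepsilon\le3\zeta_t. \tag{17}$$

*Step 2: from pairs to the derivative of $i$.* Let $\tau^2=k^2D/\sqrt\alpha$ and $\Omega=\{|X-X'|>\tau\}$. Taking $\rho=4/\tau^2$ in (17) gives

$$\mathbb P(\Omega)\le2K(t,4/\tau^2)\le2\alpha+4\sqrt\alpha\le C\sqrt\alpha. \tag{18}$$

Let $\tilde X$ be $X$ clipped to $[X'-\tau,X'+\tau]$, and let $\mathcal G=\sigma(V,X')$. Clipping is 1-Lipschitz and has a range of length $2\tau$. Writing the variance in terms of two conditionally independent copies therefore gives

$$\mathbb E\operatorname{Var}(\tilde X\mid\mathcal G)\le\tfrac12\mathbb E\min\{(X-X')^2,4\tau^2\}\le\frac2\rho(1+\rho\tau^2)K(t,\rho)$$

for every $\rho>0$. The second inequality uses $y\le(1+y)(1-e^{-y})$. Choose $\rho=\alpha^{3/4}/(k^2D)$. By (16) and (17),

$$\mathbb E\operatorname{Var}(\tilde X\mid\mathcal G)\le k^2D(1+\alpha^{1/4})(1+2\alpha^{1/4})\le\frac{tD}{d}(1+\eta),\qquad\eta=C\Big(\zeta_t^{1/4}+\frac tq+\sqrt{\frac dt}\Big). \tag{19}$$

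Put $\tilde Y=\sqrt r\tilde X+Z$, which equals $Y$ outside $\Omega$. The variable $\xi$ is a standard Gaussian independent of $\mathcal G$. The squared mean of any law is at most twice its relative entropy with respect to $\mathcal N(0,1)$. Conditioning further on $X'$ and $\mathbb 1_\Omega$, it follows that

$$\begin{aligned}
\mathbb E\big[\mathbb E[\xi\mid V,Y]^2\big]&\le\mathbb E[\xi^2\mathbb 1_\Omega]+\mathbb E\big[\mathbb E[\xi\mid\mathcal G,\mathbb 1_\Omega,\tilde Y]^2\big]\\
&\le\mathbb E[\xi^2\mathbb 1_\Omega]+2I(\xi;\mathbb 1_\Omega,\tilde Y\mid\mathcal G)\\
&\le\mathbb E[\xi^2\mathbb 1_\Omega]+2H(\mathbb 1_\Omega)+\log\big(1+r\,\mathbb E\operatorname{Var}(\tilde X\mid\mathcal G)\big).
\end{aligned}$$

The last line uses the chain rule, the Gaussian channel capacity bound and Jensen's inequality.

The first two terms are at most $C\,\mathbb P(\Omega)^{8/9}\le C\zeta_t^{4/9}$, by Hölder's inequality and (18). For the third, use (19) and

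$$\sup_{y\ge0}\{\log(1+y(1+\eta))-y\}=\log(1+\eta)-\frac{\eta}{1+\eta}\le\frac{\eta^2}2 .$$

Lemma 2.1(1) now yields, for every $r\ge0$ and $t<q$ in the stated range,

$$2t\,\partial_ti(t,r)\le\frac{rtD}{d}+C\Big(\zeta_t^{4/9}+\frac{t^2}{q^2}+\frac dt\Big). \tag{20}$$

*Step 3: integration.* Set $\delta=\zeta^{1/4}$, $t_0=d/\sqrt\varepsilon$ and $t_1=\delta\lambda^2d$. If $t_1\le t_0$, then Lemma 2.1(2) gives

$$c(\lambda^2d,\lambda^2D)\le\lambda^2\varepsilon\le\sqrt\varepsilon/\delta\le\zeta^{1/4}.$$

Otherwise, concavity and (15) give $i(t_0,r)\le\sqrt\varepsilon+rt_0D/(2d)$. Integrate (20) from $t_0$ to $t_1$. Since $\zeta_{t_1}=\zeta^{9/8}$ and $t_1/q\le\delta$,

$$i(t_1,r)-\frac{rt_1D}{2d}\le\sqrt\varepsilon+C\Big(\zeta_{t_1}^{4/9}+\delta^2+\frac d{t_0}\Big)\le C\sqrt\zeta .$$

Thus $c(\delta\lambda^2d,\delta\lambda^2D)\le C\sqrt\zeta$. Lemma 2.1(2) with $\mu=1/\delta$ completes the proof. □

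### A.2 Merging of the paths

Write $\Gamma(z)=\log_+z+C\min\{1,z\}^{1/10}$, with $C$ sufficiently large. Note that $\Gamma(z)\le(C+10)z^{1/10}$ for all $z>0$.

**Proposition 2.** *Let $1\le N\le L$ and $L'=L-N+1$. Suppose that $a_N,\dots,a_L\in[1,S']$ is a path all of whose steps have zero cost. Then*

$$A_N(a_N)-A_N(1)\le\Gamma\big(\sqrt{S'}/L'\big).$$

*Proof.* Denote the left side by $J\ge0$, and put $z=\sqrt{S'}/L'$. Let $(d_\ell)$ be an optimal path from $d_N=1$, with step costs $\varepsilon_\ell$, and let $T_s=\sum_{N\le\ell<s}\varepsilon_\ell$. For each $s$, $A_N(1)=T_s+A_s(d_s)$ and $A_N(a_N)\le A_s(S')$. Hence

$$J\le A_s(S')-A_s(d_s)-T_s. \tag{21}$$

Let $\bar k=\max\{0,\lfloor\log_2L'\rfloor-2\}$ and $m_k=\lfloor2^{-k-2}L'\rfloor$. Starting at layer $N$, mark consecutive blocks of $2m_1,\dots,2m_{\bar k}$ steps. These fit within the $L'-1$ available steps.

Suppose first that every block has total cost greater than one, which includes the case $\bar k=0$. Then (21) with $s=L$ gives

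$$J\le\tfrac12\log S'-\bar k\le\log z+3 .$$

Since $J\ge0$, this forces $z\ge e^{-3}$, and the claim follows.

Otherwise let block $k$ be the first with total cost at most one, and put $m=m_k$. Average $\sum_{j=0}^{m-1}\varepsilon_{s+j}/(j+1)^2$ over the first $m$ indices $s$ of this block. The average is at most $2/m$, so for one such $s$,

$$\varepsilon_{s+j}\le\frac{2(j+1)^2}{m}\quad(0\le j<m),\qquad T_s\ge k-1. \tag{22}$$

Define

$$y=\frac{2\sqrt{S'}}{m},\qquad a=\max\{1,y^{-1/10}\},\qquad\lambda_j=\max\Big\{1,\frac{m}{2(j+a)^{10}}\Big\}.$$

Let $j_*\le m$ be the first index with $\lambda_{j_*}=1$. Consider the path which takes the value $\lambda_j^2d_{s+j}$ at layer $s+j$ for $j\le j_*$, and then follows $(d_\ell)$.

For $j<j_*$, (22) gives $\lambda_j\varepsilon_{s+j}\le(j+a)^{-8}$. Moreover $\log(\lambda_j/\lambda_{j+1})\le10/(j+a)$. Write $d=d_{s+j}$ and $D=d_{s+j+1}-1$. Since $\lambda_{j+1}^2d_{s+j+1}-1\ge\lambda_{j+1}^2D$, the cost of this step is at most

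$$c_{s+j}(\lambda_j^2d,\lambda_{j+1}^2D)\le\Big(\sqrt{c_{s+j}(\lambda_j^2d,\lambda_j^2D)}+\log\frac{\lambda_j}{\lambda_{j+1}}\Big)^2\le\frac C{(j+a)^2},$$

by Lemma 2.1(3) and Lemma A.1. Summing over $j$ gives $A_s(\lambda_0^2d_s)\le A_s(d_s)+C/a$.

Furthermore $\lambda_0\ge\min\{m/2,\sqrt{S'}\}$ and $d_s\ge1$, so (7) gives $A_s(S')\le A_s(\lambda_0^2d_s)+\log_+y$. Substituting into (21),

$$J\le\log_+y+C\min\{1,y\}^{1/10}-(k-1),\qquad y\le2^{k+4}z. \tag{23}$$

In particular $0\le J\le\log_+z+C-(1-\log2)k$. This proves the claim when $z\ge1$. When $z<1$, it bounds $k$ by a universal constant. Then $y\le Cz$, and (23) gives $J\le Cz^{1/10}$. □

Apply Proposition 2 with $N=1$, $a_\ell=q_\ell$ and $S'=S$. Since $A_0(P)\le A_1(q_1)$, Proposition 1 gives the upper bound in (9).

### A.3 The scrambled staircase

For the initialisation in Theorem 3.1, $P=S-1$ and $f(u)=\sqrt P\,\langle\sqrt2[u/L]\rangle$. Thus $q_\ell\le S$ at every layer.

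*Upper bound on $A_1(1)$.* Use the path $d_\ell\equiv1$. The integer $[h/L]$ is almost surely determined by the indicators of $\{h>b_j\}$, where $b_j=L(j+\frac12)$ and $j\in\mathbb Z$. The binary entropy of a probability $p$ is at most $2\sqrt p$. Hence

$$c_\ell(1,0)\le H([h/L]\mid V)\le2\sum_j\mathbb E\,e^{-(V-b_j)^2/4}=4\sqrt\pi\sum_j\varphi(b_j),$$

where $\varphi$ is the density of $\mathcal N(0,q_\ell+1)$. This density is symmetric and unimodal, so $\sum_j\varphi(b_j)\le2/L$. Therefore $c_\ell(1,0)\le15/L$ and $A_1(1)\le15$.

*Lower bound on $A_0(P)$.* For integers $j\ne0$, the distance from $\sqrt2j$ to $\mathbb Z$ is at least $1/(4|j|)$. Indeed, for the nearest integer $p$, $|2j^2-p^2|\ge1$ and $|\sqrt2j+p|\le4|j|$. So for an interval $F$, the integers $j$ with $\sqrt P\langle\sqrt2j\rangle\in F$ are separated by at least $\sqrt P/(4|F|)$.

Given $V$, at uncertainty $d\le q_\ell$, the law of $[h/L]$ is unimodal with atoms at most $L/\sqrt{2\pi d}$. Under a unimodal law, a set of integers with gaps at least $m\in\mathbb N$ has probability at most twice the largest atom plus $1/m$. To see this, discard the point nearest to the mode on each side, and compare each remaining point with the $m$ integers running from it towards the mode. Consequently

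$$\mathbb P(X\in F\mid V)\le\frac L{\sqrt d}+\frac{4|F|}{\sqrt P}.$$

Take $r=1/d'$ with $d'\ge1$, and partition the line into intervals of length $\sqrt{d'}$. The conditional density of $Y$ is then at most $2(L/\sqrt d+4\sqrt{d'/P})$. Since $i=H(Y\mid V)-\frac12\log(2\pi e)$,

$$c_\ell(d,d'-1)\ge i_\ell(d,1/d')-\tfrac12\ge\min\Big\{\log\sqrt{\frac P{d'}},\ \log\frac{\sqrt d}{L}\Big\}-5. \tag{24}$$

Consider an optimal path from $P$, regarding the terminal cost as step $L$. Call step $\ell$ of the first kind if its cost is at least $\log\sqrt{P/d_{\ell+1}}-5$. Call it of the second kind if its cost is at least $\log(\sqrt{d_\ell}/L)-5$.

Step $0$ is of the first kind by Lemma 2.1(5), and step $L$ is of the second kind. Every other step is of at least one kind by (24). Some step of the first kind is therefore followed immediately by one of the second kind. These two cost at least $\log(\sqrt P/L)-10$ in total, and all other costs are nonnegative. Hence

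$$\mathcal I_L\ge\log(\sqrt P/L)-25\ge\log(\sqrt S/L)-26 .$$

This completes the proof of Theorem 3.1. □

## B Proofs Relevant to Sections 3.2 and 3.3

### B.1 Proof of Theorem 3.2

*Upper bound.* The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(X\mid V)\le\chi_\ell d\le d$ at each layer, with $\chi_0=1$. By Lemma 2.1(3),

$$c_\ell(d,e^{-2v}d)\le v^2\qquad(v\ge0). \tag{25}$$

Let $N=L-\lfloor L^{3/4}\rfloor$ and $v=(\log S)/(2N)$. Starting from $d_0=P\le S$, take $d_{\ell+1}=1+e^{-2v}d_\ell$ for $\ell<N$. These steps cost at most $Nv^2$, and $d_N\le N+1$. Also $A_1(1)\ge A_N(1)$. Therefore

$$\mathcal I_L\le\frac{\log^2S}{4N}+A_N(N+1)-A_N(1).$$

By (25) with $v=0$, the steps of the path $a_\ell=\ell+1$ have zero cost. Proposition 2, with $S'=L+1$ and $L'\ge L^{3/4}$, bounds the last difference by $CL^{-1/40}$. This proves (11).

*Lower bound.* Take $f_\ell(u)=u$, no bias and $P=S-L$, so that $q_\ell=P+\ell\le S$. Let $(d_\ell)$ be an optimal path from $P$ with $d_\ell\le q_\ell$. Put

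$$a_\ell=\min\{d_\ell,\ell\},\qquad u_\ell=\tfrac12\log_+(d_\ell/L).$$

Then $(a_\ell)_{\ell\ge1}$ is a path from $a_1=1$.

By Lemma 2.1(5), the cost of step $\ell$ is $g$ applied to half the logarithmic length of the interval $[d_{\ell+1}-1,d_\ell]$, taken as zero if the interval is empty. For $\ell\ge1$, the part of this interval below $\ell$ is the corresponding interval for $(a_\ell)$. For $\ell\ge0$, the part above $L$ has half logarithmic length at least $(u_\ell-u_{\ell+1})_+$.

The function $g$ is convex and increasing with $g(0)=0$, and hence superadditive. The terminal costs of the two paths differ by $u_L$. Using Jensen's inequality and $g'\le1$,

$$\mathcal I_L\ge\sum_{\ell=0}^{L-1}g\big((u_\ell-u_{\ell+1})_+\big)+u_L\ge L\,g\Big(\frac{(u_0-u_L)_+}{L}\Big)+u_L\ge L\,g(u_0/L).$$

This is (12). The stated limit follows since $g(v)\sim v^2$ as $v\to0$. □

### B.2 Proof of Theorem 3.3

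Constants in this proof may depend on $\sigma_x$ and $\sigma_n$. The bound (13) is (9) with $S=2+\sigma_w^2\max\{1,\sigma_x^2\}/\sigma_n^2$.

For (14), put $a=\sigma_w/\sigma_n$, so that $f(u)=a\tanh(\sigma_nu)$ and $P=\sigma_x^2a^2$. By induction on the variance recursion, there is $\gamma>0$ such that $\gamma a^2\le q_\ell\le a^2/\gamma$ for all $\ell$ once $a$ is large.

Fix a small $\delta\in(0,\gamma)$. At uncertainty $\delta a^2$, the pre-activations defining $X$ and $X'$ have correlation at most $1-\gamma\delta$. They have opposite signs with probability at least $\sqrt{2\gamma\delta}/\pi$, and both exceed $1/\sigma_n$ in modulus with probability $1-O(1/a)$. When both events occur, $|X-X'|\ge a$. Lemma 2.1(4) with $r=a^{-2}$ gives, for $\ell\ge1$,

$$c_\ell(\delta a^2,\delta a^2)\ge(1-e^{-1/4})\Big(\frac{\sqrt{2\gamma\delta}}\pi-\frac Ca\Big)-\frac\delta2\ge\delta,$$

provided that $\delta$ is small and then $a$ is large. For small $\delta$, Lemma 2.1(5) also gives $c_0(P,\delta a^2)\ge\delta$.

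A path from $P$ either crosses below $\delta a^2$, paying at least $\delta$, or has terminal cost at least $\frac12\log(\delta a^2)\ge\delta$. Hence $A_0(P)\ge\delta$.

To bound $A_1(1)$, take $d_\ell=1+\delta/2$ for $\ell\ge2$. The terminal cost is at most $\delta/4$. At uncertainty $2$, the Poincaré inequality gives $\operatorname{Var}(X\mid V)\le Ca^2e^{-4\sigma_n|V|}$, and the density of $V$ is at most $C/a$. By Lemma 2.1(3), each step costs at most

$$i_\ell(2,2/\delta)\le\frac Ca\int_{\mathbb R}\log\big(1+Ca^2e^{-4\sigma_n|v|}\big)\,dv\le\frac{C\log^2a}{a}.$$

Thus $\mathcal I_L\ge3\delta/4-CL\log^2a/a$, which proves (14) for sufficiently small $\kappa$. The final statements follow by combining (13) and (14). □

## C Proofs Relevant to Section 2

### C.1 Proof of Lemma 2.1

Let $m(r)=\mathbb E\operatorname{Var}(X\mid V,Y)$. The identities of [6, 7], applied conditionally on $V$, state that

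$$\partial_ri=m/2,\qquad m'(r)=-\mathbb E\big[\operatorname{Var}(X\mid V,Y)^2\big]\le-m(r)^2,\qquad m(r)\le1/r .$$

(1) These identities give the claims in $r$. Next, $i(d,r)=I(X;Y)-I(V;Y)$ and $I(V;Y)=I(V;h)-I(V;h\mid Y)$. Observing $V$ is equivalent to observing $h$ through a Gaussian channel with signal-to-noise parameter $\tau=1/d-1/q$. By [6],

$$\partial_\tau I(V;Y)=\tfrac12\big(d-\mathbb E\operatorname{Var}(h\mid V,Y)\big)=\tfrac d2\,\mathbb E\big[\mathbb E[\xi\mid V,Y]^2\big].$$

Changing variables from $\tau$ to $d$ gives the formula for $\partial_di$.

For concavity, write $h=\mathsf B_q$ and $V=\mathsf B_{q-d}$ for a Brownian motion $\mathsf B$. Its increments are exchangeable, and $Y$ depends on them only through their sum. Hence

$$I(\mathsf B_{t+\delta};Y)-I(\mathsf B_t;Y)=I\big(\mathsf B_q-\mathsf B_{q-\delta};\,Y,(\mathsf B_u)_{u\le t}\big),\qquad t\le q-\delta .$$

The right side is nondecreasing in $t$, so $t\mapsto I(\mathsf B_t;Y)$ is convex. This argument applies to any channel from $h$ to $Y$.

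(2) Concavity gives $i(\mu d,r)\le\mu\,i(d,r)$. The derivative bound gives $i(\mu d,r)\le i(d,r)+\frac12\log\mu$.

(3) If $D\ge m(0)$, the supremum in (5) is attained at $r=0$. If $0<D<m(0)$, it is attained at the unique $r_D\le1/D$ with $m(r_D)=D$. This gives the first two claims. Since $m'\le-D^2$ on $[0,r_D]$,

$$c(d,D)=\tfrac12\int_0^{r_D}(m(r)-D)\,dr\ge\tfrac14(r_DD)^2 .$$

Also $\partial_Dc=-r_D/2$, so $|D\,\partial_Dc|\le\sqrt c$. Integrating in $\log D$ gives the third claim, which is trivial for $D=0$.

(4) This is a pairwise bound in the spirit of [9]. Let $p_x$ be the density of $\mathcal N(\sqrt r\,x,1)$ and $\bar p$ the density of $Y$ given $V$. By the Cauchy–Schwarz inequality,

$$m(r)=\tfrac12\mathbb E\Big[(X-X')^2\!\int\frac{p_Xp_{X'}}{\bar p}\Big]\ge\tfrac12\mathbb E\Big[(X-X')^2\Big(\int\sqrt{p_Xp_{X'}}\Big)^2\Big]=\tfrac12\mathbb E\big[(X-X')^2e^{-r(X-X')^2/4}\big].$$

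Integrating $m/2$ in $r$ proves the claim.

(5) Here $i(d,r)=\frac12\log(1+rd)$, and the supremum is attained at $r=(1/D-1/d)_+$, or approached as $r\to\infty$ if $D=0$. □

### C.2 The multi-layer formula and its path form

For a function $M$ on $[0,\infty)$, write $M^*(D)=\sup_{r\ge0}\{M(r)-rD/2\}$.

**Theorem C.1** ([3, Theorem 1.1]). *Let $\mathbf X^{(0)}\in\mathbb R^{n_0}$ have i.i.d. bounded entries that are not almost surely zero. Let*

$$\mathbf X^{(\ell)}=\psi_\ell\big(\boldsymbol\Phi^{(\ell)}\mathbf X^{(\ell-1)}/\sqrt{n_{\ell-1}},\ \mathbf a^{(\ell)}\big)\in\mathbb R^{n_\ell},$$

*where the $\boldsymbol\Phi^{(\ell)}$ are standard Gaussian matrices and the $\mathbf a^{(\ell)}$ have i.i.d. bounded entries, all independent. Suppose that each $\psi_\ell$ is smooth, not identically zero, and bounded together with its derivatives, and that $n_\ell/n_0\to\alpha_\ell>0$. Put $\rho_\ell=\lim\mathbb E|\mathbf X^{(\ell)}|^2/n_\ell$. Then, for standard Gaussian $\mathbf Z$, the limits*

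$$M_\ell(r)=\lim\frac1{n_\ell}I\big(\mathbf X^{(\ell)};\sqrt r\,\mathbf X^{(\ell)}+\mathbf Z\mid\boldsymbol\Phi\big)$$

*exist and satisfy*

$$M_\ell(r)=\inf_{0\le D\le\rho_{\ell-1}}\Big\{j_\ell(D,r)+\frac{\alpha_{\ell-1}}{\alpha_\ell}M_{\ell-1}^*(D)\Big\}. \tag{26}$$

*Here $j_\ell(D,r)=I(X;\sqrt rX+Z\mid V)$, with $X=\psi_\ell(V+\sqrt D\xi,a^{(\ell)}_1)$ and $V\sim\mathcal N(0,\rho_{\ell-1}-D)$.*

This is formula (1.15) of [3], written recursively in terms of mutual information. In the notation of that paper, the limiting free energy is $-\alpha_\ell(M_\ell+\frac12)$, while

$$\Psi_\ell(y_1,r;\rho_{\ell-1})=-\tfrac12-j_\ell(\rho_{\ell-1}-y_1,r),\qquad\Psi_0(r)=\tfrac12\rho_0r-M_0(r).$$

Substitute $z_2=\alpha_{\ell-1}(\rho_{\ell-1}-D)/2$. The infimum over $y_2$ produces $M^*_{\ell-1}(D)$. The optimisation over $(z_1,y_1)$ sets $y_1=\rho_{\ell-1}-D$, because $j_\ell$ is concave and nondecreasing in $D$ by the argument in Section C.1.

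Since $M^*_{\ell-1}$ vanishes beyond $\rho_{\ell-1}$, the infimum in (26) can be taken over all $D\ge0$, with $j_\ell$ extended as a constant.

For the network (1), the corresponding functions are

$$\mathsf j_\ell(D,r)=i_\ell(1+D,r)\quad(\ell<L),\qquad\mathsf j_L(D,r)=\tfrac12\log\big(1+r\min\{D,q_L-1\}\big).$$

Define

$$\mathsf M_\ell(r)=\inf_{D\ge0}\{\mathsf j_\ell(D,r)+\mathsf M^*_{\ell-1}(D)\}, \tag{27}$$

starting from either $\mathsf M_0(r)=\frac12\log(1+Pr)$ or $\mathsf M_0\equiv0$.

**Lemma C.2.** *For these two choices, $\mathsf M_L(1)$ equals $A_0(P)$ and $A_1(1)$ respectively. Moreover, for $r\le1$, replacing $\mathsf M_{\ell-1}$ in (27) by a nondecreasing concave function $M$ with $M(0)=0$ and $M(s)\le Cs$ for some $C$ changes the result by at most $\sup_{s\le1}|M(s)-\mathsf M_{\ell-1}(s)|$.*

*Proof.* Let $F$ be continuous, concave and nondecreasing, so that $F(D)=\inf_{s\ge0}\{F^*(s)+sD/2\}$. If $M(s)=\inf_{D\ge0}\{B(D)+sD/2\}$, then exchanging the infima, as in the duality of [17], gives

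$$\inf_D\{F(D)+B(D)\}=\inf_s\{F^*(s)+M(s)\}=\inf_D\{F(D)+M^*(D)\}. \tag{28}$$

Let $B_0(D)=c_0(P,D)$ in the first case and $B_0\equiv0$ in the second. Define

$$B_\ell(D')=\inf_D\{B_{\ell-1}(D)+c_\ell(1+D,D')\}.$$

Concavity in $r$ gives $i_\ell(1+D,r)=\inf_{D'}\{c_\ell(1+D,D')+rD'/2\}$. By (28) and induction,

$$\mathsf M_\ell(r)=\inf_D\{B_\ell(D)+rD/2\}\qquad(\ell<L).$$

One more application of (28) gives $\mathsf M_L(1)=\inf_D\{B_{L-1}(D)+\mathsf j_L(D,1)\}$. Since $B_{L-1}$ vanishes beyond $q_L-1$, this is (6).

For the second claim, $F=\mathsf j_\ell(\cdot,r)$ has slope at most $\frac12$, by Lemma 2.1(1) if $\ell<L$ and directly if $\ell=L$. Thus $F^*$ is constant on $[1,\infty)$, and the middle infimum in (28) can be restricted to $s\le1$. □

### C.3 Proof of Proposition 1

The proof approximates (1) by networks covered by Theorem C.1.

*Continuity of the entropy.* The following estimate is of the type given in [13]. Let $\mathbf U,\mathbf U'\in\mathbb R^n$ satisfy $\mathbb E|\mathbf U-\mathbf U'|^2\le n\delta^2$ and have finite second moments. Let $\mathcal G$ be any side information, and let $\mathbf Z$ be an independent standard Gaussian. Then

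$$\tfrac1n\big|H(\mathbf U+\mathbf Z\mid\mathcal G)-H(\mathbf U'+\mathbf Z\mid\mathcal G)\big|\le\delta+\delta^2/2. \tag{29}$$

Indeed, let $p$ be the conditional density of $\mathbf U+\mathbf Z$. The function $-\log p$ has gradient $\mathbb E[\mathbf Z\mid\mathbf U+\mathbf Z,\mathcal G]$ and Hessian at most $\mathbf I$. Expand the bound $H(\mathbf U'+\mathbf Z\mid\mathcal G)\le-\mathbb E\log p(\mathbf U'+\mathbf Z)$ around $\mathbf U+\mathbf Z$, and then exchange the roles of $\mathbf U$ and $\mathbf U'$.

*Empirical averages.* Let $\beta_\ell=\sigma_{b,\ell}^2/\sigma_n^2$ and $\mathbf h^{(0)}=\mathbf x$. Given the previous layer, but not the new weights, the entries of $\mathbf h^{(\ell)}$ are i.i.d. centred Gaussians with variance

$$|f_{\ell-1}(\mathbf h^{(\ell-1)})|^2/n+\beta_\ell+1 .$$

By induction this converges to $q_\ell$ in every $L^p$. For any Borel function of polynomial growth, its average over the entries of $\mathbf h^{(\ell)}$ therefore converges in every $L^p$ to its expectation under $\mathcal N(0,q_\ell)$.

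*Removal of the biases.* Consider a layer $\mathbf W\mathbf X+\mathbf b$ with bias variance $\beta>0$. Let $\bar X$ be the mean of the entries of $\mathbf X$, and $\mu$ its limit. Put

$$a=\sqrt{\mu^2+\beta},\qquad\mathbf w=\frac{\mu\mathbf W\mathbf 1+\mathbf b}{a},\qquad\mathbf W'=\mathbf W+\frac{(\mathbf w-\mathbf W\mathbf 1)\mathbf 1^\top}{n}.$$

The matrix $\mathbf W'$ is a function of $(\mathbf W,\mathbf b)$ with i.i.d. $\mathcal N(0,1/n)$ entries, and

$$\mathbf W'\big(\mathbf X+(a-\mu)\mathbf 1\big)=\mathbf W\mathbf X+\mathbf b+(\bar X-\mu)(\mathbf w-\mathbf W\mathbf 1).$$

The last term has mean square $o(n)$. The bias can thus be replaced, with this error, by adding the constant $a-\mu$ to the preceding activation. This changes neither the functions $i_\ell$ nor the variances $q_\ell$. Below, $f_\ell$ includes this constant, and $\mathbf W'=\mathbf W$ when $\beta=0$.

*Smoothing.* Write $\mathbf U^{(\ell)}=\mathbf h^{(\ell)}-\mathbf n^{(\ell)}$. Let $\tilde{\mathbf x}$ and $\tilde{\mathbf n}^{(\ell)}$ be clipped versions of $f_0(\mathbf x)$ and $\mathbf n^{(\ell)}$, with root mean square error at most $\nu$ per entry. For smooth, compactly supported, nonzero functions $\tilde f_\ell$, set

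$$\tilde{\mathbf U}^{(1)}=\mathbf W'^{(1)}\tilde{\mathbf x},\qquad\tilde{\mathbf U}^{(\ell+1)}=\mathbf W'^{(\ell+1)}\tilde f_\ell\big(\tilde{\mathbf U}^{(\ell)}+\tilde{\mathbf n}^{(\ell)}\big),\qquad\tilde{\mathbf Y}=\tilde f_L\big(\tilde{\mathbf U}^{(L)}\big)+\mathbf n^{(L)} .$$

This network satisfies the hypotheses of Theorem C.1. Let $e_\ell=\limsup_n(\mathbb E|\mathbf U^{(\ell)}-\tilde{\mathbf U}^{(\ell)}|^2/n)^{1/2}$. Each weight matrix is independent of the vectors it multiplies, so $e_1\le\nu$ and

$$e_{\ell+1}\le\|f_\ell-\tilde f_\ell\|_{L^2(\mathcal N(0,q_\ell))}+\operatorname{Lip}(\tilde f_\ell)(e_\ell+\nu),\qquad\big|\sqrt{\rho_{\ell-1}}-\sqrt{q_\ell-1}\big|\le e_\ell .$$

First choose $\tilde f_L$ close to the identity in $L^2(\mathcal N(0,q_L-1))$. Then choose $\tilde f_{L-1},\dots,\tilde f_1$ in this order, and finally $\nu$. In this way all the approximation errors and all the products $\operatorname{Lip}(\tilde f_\ell)(e_\ell+\nu+\sqrt{e_\ell})$ can be made arbitrarily small. There are two consequences.

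- By (29), $H(\tilde{\mathbf Y}\mid\mathcal W)/n$ is arbitrarily close to $H(\mathbf h^{(L)}\mid\mathcal W)/n$ for large $n$.
- By (29) in dimension one, $j_\ell$ is arbitrarily close to $\mathsf j_\ell$ uniformly in $D\ge0$ and $r\le1$. To see this, represent both variables $V$ as multiples of one standard Gaussian and use the same $\xi$ and noise; the standard deviations then differ by at most $|\rho_{\ell-1}-(q_\ell-1)|^{1/2}$. Likewise $M_0$ is arbitrarily close to $\frac12\log(1+Pr)$ on $[0,1]$.

Theorem C.1 and both parts of Lemma C.2 now give

$$\tfrac1nH(\mathbf h^{(L)}\mid\mathcal W)\to A_0(P)+\tfrac12\log(2\pi e). \tag{30}$$

*Conditioning on the input.* One has $\mathbf U^{(1)}=\sqrt{|\mathbf x|^2/n+\beta_1}\,\mathbf G$, where $\mathbf G$ is a standard Gaussian vector determined by $\mathbf x$ and the first layer's weights and biases. Repeat the construction with $\tilde{\mathbf U}^{(1)}=\sqrt{q_1-1}\,\mathbf G$, for which $e_1=0$. The entropy of $\tilde{\mathbf Y}$ given $(\mathbf x,\mathcal W)$ equals its entropy given $\mathbf G$ and the later weights.

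Fix an integer $k$ and let $n_0=\lceil n/k\rceil$. Realise $\mathbf G$ as $\boldsymbol\Phi^{(1)}\mathbf x'/\sqrt{n_0}$, with $\mathbf x'$ uniform on $\{\pm1\}^{n_0}$. Removing $\mathbf x'$ from the conditioning changes the entropy by at most $n_0\log2$.

Theorem C.1 applies to the resulting network along each residue class of $n$ modulo $k$. In its first step,

$$0\le\frac{\alpha_0}{\alpha_1}M_0^*\le\frac{\log2}{k},$$

so that step agrees with the choice $\mathsf M_0\equiv0$ up to an error $(\log2)/k$. Apply Lemma C.2, and let $k\to\infty$ and the approximation errors tend to zero. This gives

$$\tfrac1nH(\mathbf h^{(L)}\mid\mathbf x,\mathcal W)\to A_1(1)+\tfrac12\log(2\pi e). \tag{31}$$

Subtracting (31) from (30) proves (8). □
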